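# Gain Banks for Unmatched Control Barrier Functions: How Many Adaptation Gains Must Be Adjusted?

Claude

*Autonomous unpublished manuscript*

## Abstract

Unmatched control barrier functions are paired with a gradient adaptation law whose gain is adjusted online. This work determines how many gains need adjusting. We consider gradient laws, without projection, whose gain matrix combines $k$ fixed positive semidefinite matrices. The weights vary freely in time but stay within a fixed ratio $\zeta>1$ of one another. Such a bank is *universal* if, for a given parameter range, one finite safety margin serves every plant and every globally valid barrier family with a given Lipschitz constant in the parameters. We prove that a bank is universal if and only if it does phase retrieval, that is, its quadratic forms determine every vector up to sign. With $p\ge2$ parameters, neither a common gain nor one gain per parameter is enough, even if the gains are scheduled with knowledge of the true model. Known results on phase retrieval then place the least number of gains between $2p-O(\log p)$ and $2p-1$, with values $3,5,6,9$ for $p=2,3,4,5$. If nonsymmetric matrices are allowed, $p$ gains suffice exactly when $p$ is $1$, $2$, $4$ or $8$.

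## 1 Introduction

Adaptive safety combines barrier functions with parameter estimation so that an uncertain system respects a state constraint. The first designs [1, 2] require a barrier for a modified system whenever the barrier depends on the parameters. Lopez and Slotine [3] proposed instead to build one ordinary barrier for each model, a family they call an unmatched control barrier function (uCBF). The estimate follows a gradient law, and one bounded factor in its gain is adjusted online to offset the estimate's own motion. The mechanism comes from adaptive stabilization [4], where it was later refined to one gain per parameter [5].

An appealing feature of [3] is that the safe set is tightened by a margin that does not involve the regressor. Robust control, by contrast, pays in proportion to the regressor's size. This raises a structural question: *which sets of adjustable gains can deliver a regressor-independent margin, and how few gains are enough?* Later work on adaptive safety has mostly changed the estimator, through modular designs [6], composite laws [7], high-order tuners [8] or certified error bounds [9]. We know of no work that addresses this question.

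This work answers it for constant gain matrices whose weights have bounded ratio. A bank of such matrices works exactly when it does phase retrieval. In that case an explicit rule for the weights is safe, using only state measurements and no bound on the regressor. Otherwise the worst-case margin grows like the square root of the regressor's size, however the weights are chosen. The second case includes the common gain of [3] whenever $p\ge2$, so the safety conclusion of [3, Theorem 2] needs further hypotheses.

Several ingredients are borrowed. Filtered least squares is classical [10]. Charging a controller for the distance its estimate travels is the idea behind consistent model chasing [11]. The link between nonsingular bilinear maps and projective spaces goes back to Hopf [12], and the measurement counts are from [13–15]. The contribution here is the equivalence between this algebra and adaptive safety.

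**Notation:** The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$. We write $[s]_+=\max(s,0)$, and $\operatorname{sat}(s)$ is the projection of $s$ onto $[-1,1]$. The true parameter is $\theta$, its estimate is $\hat\theta$, the error is $\tilde\theta=\hat\theta-\theta$, and $\vartheta$ is a generic parameter value. An extended class $\mathcal K_\infty$ function is a continuous, strictly increasing $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$.

## 2 Problem Formulation

The plant is
$$\dot x=f(x)-\Delta(x)^\top\theta+g(x)u,\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb U\subseteq\mathbb R^m$, the vector $\theta\in\mathbb R^p$ is constant and unknown, and $f,\Delta,g$ are known and locally Lipschitz. Constants $L,R>0$ and $\zeta>1$ are fixed throughout.

**Assumption 1.** The parameters satisfy $|\theta|\le R$, and $\hat\theta(0)=0$.

**Definition 1 (Design).** A *design with margin* $M\ge0$ consists of a plant (1), a function $h_\vartheta(x)$ with locally Lipschitz gradient in $(x,\vartheta)$, a locally Lipschitz controller $\kappa(x,\vartheta)\in\mathbb U$, an extended class $\mathcal K_\infty$ function $\alpha$, and an initial state with $h_0(x_0)\ge M$. For all $x\in\mathbb R^n$ and $\vartheta\in\mathbb R^p$, we require
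$$\nabla_xh_\vartheta^\top\big[f-\Delta^\top\vartheta+g\,\kappa(x,\vartheta)\big]\ge-\alpha(h_\vartheta-M),\qquad|\nabla_\vartheta h_\vartheta|\le L.\tag{2}$$

The first inequality is the tightened uCBF condition of [3]. The input is always the certainty equivalence input $u=\kappa(x,\hat\theta)$. Along a solution, write
$$h(t)=h_{\hat\theta}(x),\qquad\phi(t)=\Delta(x)\nabla_xh_{\hat\theta}(x).$$
As in [3], the solution is *safe* while $h(t)\ge0$. By (1) and (2),
$$\dot h\ge-\alpha(h-M)+\phi^\top\tilde\theta+\nabla_\vartheta h_{\hat\theta}^\top\dot{\hat\theta}.\tag{3}$$

**Definition 2 (Gain Bank).** A *gain bank* is a list of constant symmetric positive semidefinite matrices $\Gamma_1,\dots,\Gamma_k$ with sum $I$. Its adaptation law is
$$\dot{\hat\theta}=\gamma(t)\sum_{j=1}^kv_j(t)\Gamma_j\phi,\qquad\gamma(t)\ge0,\quad1\le v_j(t)\le\zeta.\tag{4}$$

The direct law of [3] has $k=1$ and constant $\gamma$, and the bound on $v_j$ is its condition (C1). One gain per parameter means $\Gamma_j=e_je_j^\top$. If a list has a positive definite sum $\Sigma\ne I$, a linear change of parameters replaces $\Gamma_j$ by $\Sigma^{-1/2}\Gamma_j\Sigma^{-1/2}$. We call this *normalizing* the list. It changes $L$ and $R$ only by fixed factors.

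A *gain rule* chooses measurable, locally bounded $\gamma,v_j$ from the past of the state. It may depend on the design but not on $\theta$. Its closed-loop solution must continue for as long as $x$ stays bounded.

**Definition 3 (Universal Bank).** A bank is *universal* if there is a finite $M$ such that every design with margin $M$ has a gain rule that keeps it safe for all $|\theta|\le R$.

## 3 Background: Phase Retrieval

**Definition 4 (Nonsingular Family).** Matrices $\Gamma_1,\dots,\Gamma_k$ form a *nonsingular family* if
$$\sigma\triangleq\min_{|a|=|b|=1}\sum_{j=1}^k|a^\top\Gamma_jb|>0.$$

Equivalently, $\Gamma_1b,\dots,\Gamma_kb$ span $\mathbb R^p$ for every $b\ne0$. For symmetric matrices,
$$a^\top\Gamma_ja-b^\top\Gamma_jb=(a+b)^\top\Gamma_j(a-b).$$
A symmetric family is therefore nonsingular exactly when the numbers $a^\top\Gamma_ja$ determine $a$ up to sign. This is the *phase retrieval property* [14, Theorem 2.1]. Normalizing preserves it.

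The following results are used only to count gains.

**Theorem 1 ([14, 15]).** *A nonsingular family of $k$ real symmetric $p\times p$ matrices has $k\ge2p-O(\log p)$. For integers $r\ge1$, it has $k\ge2p-1$ if $p=2^r+1$, and $k\ge2p-2$ if $p=2^r+2$. For $p=4$ there is a nonsingular family of six orthogonal projections.*

The lower bounds are due to Wang and Xu [14]. The example is [15, Theorem 4.2], where it is verified by computer algebra.

## 4 Main Results

### 4.1 Overview

**Theorem 2.** *A gain bank is universal if and only if it is nonsingular.*

The answer therefore does not depend on $L$, $R$ or $\zeta>1$. Sections 4.2 and 4.3 prove the two implications. The remaining subsections count the gains, estimate the margin, and treat other families of gain matrices.

### 4.2 Nonsingular Banks

The weights will be steered by an auxiliary least-squares estimate $\bar\theta$. Let $\beta>0$ and $\mu=\beta(1+|\phi|)$, and define
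$$\begin{aligned}
\dot\omega&=-\mu\omega+\phi,\\
\dot\chi&=\nabla_xh_{\hat\theta}^\top(f+gu)+\nabla_\vartheta h_{\hat\theta}^\top\dot{\hat\theta}-\mu(\chi-h),\\
\dot{\bar\theta}&=-\beta\mu^2P\omega\varepsilon,\qquad\varepsilon=\omega^\top\bar\theta-\chi+h,\\
\dot P&=-\beta\mu^2P\omega\omega^\top P,
\end{aligned}\tag{5}$$
with $\omega(0)=\bar\theta(0)=0$, $\chi(0)=h(0)$ and $P(0)=I$. No measurement of $\dot x$ is needed. The following standard estimates are proved in the Appendix.

**Lemma 1.** *Let $\xi=\bar\theta-\theta$. On the interval of existence, $\varepsilon=\omega^\top\xi$ and*
$$|\omega|\le\frac1\beta,\qquad|\xi|,|\bar\theta|\le R,\qquad\int\mu^2\varepsilon^2\le\frac{R^2}\beta,\qquad\int|\dot{\bar\theta}|\le\sqrt p\,R.$$
*If the solution exists for all time, then $\varepsilon\to0$.*

Set
$$z=\bar\theta-\hat\theta,\qquad q_j=z^\top\Gamma_j\phi,\qquad q=\sum_jq_j=z^\top\phi,\qquad\bar q=\frac1k\sum_j|q_j|.$$
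The gain rule favors the matrices that move $\hat\theta$ toward $\bar\theta$:
$$\gamma=\beta[q]_+,\qquad v_j=\frac{\zeta+1}2+\frac{\zeta-1}2\operatorname{sat}(q_j/\bar q),\tag{6}$$
with $0/0=0$. As a function of $(q_1,\dots,q_k)$, each product $\gamma v_j$ is positively homogeneous of degree one and locally Lipschitz away from zero. It is thus Lipschitz, and the closed loop is a locally Lipschitz differential equation.

**Theorem 3.** *Let the bank be nonsingular and put $\sigma_\zeta=\frac38(1-1/\zeta)\sigma$. Given a design and a tolerance $\eta>0$, let $A=-\alpha(-\eta)$ and choose*
$$\beta\ge\frac1\eta\left[\frac{(p+2)R^2}{2A}+(2+\sqrt p)R\right].$$
*Then (5)–(6) is a gain rule, and for every $|\theta|\le R$,*
$$h(t)\ge M-\frac{\sqrt p\,LR}{\sigma_\zeta}-2\eta.\tag{7}$$
*If the solution exists for all time, then also $\liminf_{t\to\infty}h(t)\ge M$.*

*Proof.* We first bound the distance traveled by $\hat\theta$. Since $s\operatorname{sat}(s)\ge|s|-\frac14$,
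$$\sum_jq_j\operatorname{sat}(q_j/\bar q)\ge\frac34\sum_j|q_j|\ge\frac34\sigma|z||\phi|.$$
Also $|\dot{\hat\theta}|\le\zeta\gamma|\phi|$, because $0\preceq\sum_jv_j\Gamma_j\preceq\zeta I$. Hence
$$z^\top\dot{\hat\theta}=\gamma\sum_jv_jq_j\ge\beta[q]_+^2+\sigma_\zeta|z||\dot{\hat\theta}|.\tag{8}$$
It follows that $\frac d{dt}|z|\le|\dot{\bar\theta}|-\sigma_\zeta|\dot{\hat\theta}|$ almost everywhere. This includes times with $z=0$, since then $\dot{\hat\theta}=0$. With $\Lambda(t)=\int_0^t|\dot{\bar\theta}|$, integration gives
$$|z(t)|+\sigma_\zeta\int_0^t|\dot{\hat\theta}|\le\Lambda(t)\le\sqrt p\,R.\tag{9}$$
Using (8) again,
$$\beta\int_0^t[q]_+^2\le\int_0^tz^\top\dot{\bar\theta}-\frac12|z(t)|^2\le\int_0^t\Lambda\dot\Lambda\le\frac{pR^2}2.\tag{10}$$
The variables $\hat\theta,\bar\theta,\omega,P$ and $\chi-h$ are bounded. The solution therefore continues, with bounded gains, while $x$ is bounded.

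We now turn to the barrier. Since $\tilde\theta=\xi-z$ and $\phi=\dot\omega+\mu\omega$,
$$\phi^\top\tilde\theta=\dot\varepsilon-\omega^\top\dot{\bar\theta}+\mu\varepsilon-q.$$
Let $w=[q]_++\mu|\varepsilon|$. Lemma 1 and (10) give $\int w^2\le(p+2)R^2/\beta$.

Suppose $h\le M-\eta$ on $[s,t]$, so that $-\alpha(h-M)\ge A$ there. Integrating (3) and using $w\le A/2+w^2/(2A)$ yields
$$h(t)\ge h(s)+\frac A2(t-s)-|\varepsilon(s)|-|\varepsilon(t)|-\int_s^t\left(\frac{w^2}{2A}+\frac{|\dot{\bar\theta}|}\beta+L|\dot{\hat\theta}|\right).\tag{11}$$
By Lemma 1, (9) and the choice of $\beta$, the subtracted terms total at most $\eta+\sqrt pLR/\sigma_\zeta$. If $h(t)<M-\eta$, take $s$ to be the last earlier time with $h(s)=M-\eta$. This proves (7).

Finally, (11) holds with any $\eta'>0$ in place of $\eta$ and the corresponding value of $A$. On a solution defined for all time, its subtracted terms total less than $\eta'$ once $s$ is large. The term linear in $t-s$ then forces $h$ above $M-\eta'$ at some later time, after which $h\ge M-2\eta'$. Since $\eta'$ is arbitrary, $\liminf h\ge M$. ∎

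Every $M>\sqrt pLR/\sigma_\zeta$ therefore satisfies Definition 3, which proves sufficiency in Theorem 2.

*Remark 1.* Inequality (9) was derived without (2), and it gives $|\hat\theta|\le(1+\sqrt p)R$. Theorem 3 needs (2) only on that ball of parameters.

*Remark 2.* If the gradient form (4) is abandoned, one can take $\hat\theta=\bar\theta$. The same proof, with $z=0$, then works for any $M>\sqrt pLR$. The obstruction in the next subsection is thus a property of the adaptation law, and the plants exhibited there can be kept safe by other means.

### 4.3 Singular Banks

If $\sigma=0$, there are unit vectors $a,b$ with $a^\top\Gamma_jb=0$ for all $j$. Summing over $j$ gives $a\perp b$. Every gain matrix $\Gamma(t)=\gamma\sum_jv_j\Gamma_j$ then satisfies
$$a^\top\Gamma(t)b=0,\qquad|\Gamma(t)a|\le\zeta\,b^\top\Gamma(t)b.\tag{12}$$
These two properties are all that the next theorem uses.

**Theorem 4.** *Let $a,b$ be orthonormal, $\lambda>0$, $T=1/\lambda$, $G\ge2\zeta\lambda L$, and*
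$$0\le M<M_*\triangleq\frac R{16}\sqrt{\frac{LG}{\zeta\lambda}}.$$
*There is a smooth design with margin $M$, three states, one input, $\alpha(s)=\lambda s$ and $|\phi|\le G$ that has the following property. Let $\theta=Ra$ and $\dot{\hat\theta}=\Gamma(t)\phi$, where $\Gamma$ is any measurable, locally bounded matrix function satisfying (12). Then the solution cannot become unbounded by time $T$ while remaining safe. If it reaches time $T$, then*
$$h_\vartheta(x(T))<0\quad\text{for every }\vartheta\in\mathbb R^p.$$

The plant is fixed before the gains are chosen, and the gains may depend on $\theta$.

*Proof.* Choose smooth functions $d:\mathbb R\to[0,1]$ and $c:\mathbb R\to[-1,1]$ such that

- $d(\tau+1)=d(\tau)$ and $c(\tau+1)=-c(\tau)$;
- on $[0,1]$, $d$ is supported in $[\frac15,\frac45]$ and has integral $\frac12$;
- on $[0,1]$, $c$ is supported in $[\frac1{10},\frac9{10}]$ and equals $1$ on $[\frac15,\frac45]$.

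Let $\delta=\sqrt{\lambda LG/(8\zeta)}$. The assumption on $G$ gives $\zeta\delta\le G/4$. Define
$$\Phi(\tau)=d(\tau)\left[\tfrac G2c(\tau)b+\delta a\right],\qquad S(\tau)=-Lc(\tau)b.$$
Take any $\lambda_1>0$, and let $\nu\ge8G/L$ be an integer multiple of $\lambda$. The plant is a double integrator with a clock:
$$\dot x_1=x_2+S(x_3)^\top\theta,\qquad\dot x_2=u-[\Phi(x_3)+\lambda_1S(x_3)]^\top\theta,\qquad\dot x_3=\nu.\tag{13}$$
With $\mathbb U=\mathbb R$ and $x_0=(M/\lambda_1,0,0)$, let
$$h_\vartheta=\lambda_1x_1+x_2+S^\top\vartheta,\qquad\kappa=-\lambda_1x_2+(\Phi-\nu S')^\top\vartheta-\lambda(h_\vartheta-M).$$
The barrier condition in (2) holds with equality, $|S|\le L$, and $\phi=\Phi(\nu t)$ has norm at most $G$. Below, $c$ and $d$ are evaluated along the clock $x_3=\nu t$.

Let $\ell(t)=-\int_0^tS^\top\dot{\hat\theta}$ be the barrier value spent on moving the estimate. Since $|c|=1$ wherever $d\ne0$, (12) gives
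$$\dot\ell=Ld\left(\tfrac G2b^\top\Gamma b+c\delta\,b^\top\Gamma a\right)\ge\tfrac{LG}4\,d\,b^\top\Gamma b\ge0.$$
In particular $\dot\ell=L|b^\top\dot{\hat\theta}|$. Because $a^\top\Gamma b=0$,
$$\delta|a^\top\dot{\hat\theta}|=\delta^2d\,|a^\top\Gamma a|\le\frac{4\zeta\delta^2}{LG}\dot\ell=\frac\lambda2\dot\ell.$$
Therefore
$$L|b^\top\hat\theta|\le\ell,\qquad\delta|a^\top\hat\theta|\le\lambda\ell/2.\tag{14}$$

Here (3) is an equality, so for $t\le T$,
$$h(t)-M=\int_0^te^{-\lambda(t-s)}\left[-\delta Rd+\delta d\,a^\top\hat\theta+\tfrac G2cd\,b^\top\hat\theta-\dot\ell\right]\mathrm ds.$$
The exponential lies in $[1/e,1]$, and $\int_0^Td=T/2$. The first term thus contributes at most $-(\delta R/e)\int_0^td$, and the last at most $-\ell(t)/e$. By (14), the second contributes at most $\ell(t)/4$.

For the third term, the primitive $D(t)=\int_0^tcd$ satisfies $|D|\le1/(2\nu)$. Integration by parts bounds its contribution by
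$$\frac G{4\nu}\left(|b^\top\hat\theta(t)|+\int_0^t\big(\lambda|b^\top\hat\theta|+|b^\top\dot{\hat\theta}|\big)\right)\le\frac{3G}{4\nu L}\ell(t)\le\frac{\ell(t)}{10}.$$
Since $\frac1e-\frac14-\frac1{10}>\frac1{100}$, we obtain
$$h(t)\le M-\frac{\delta R}e\int_0^td-\frac{\ell(t)}{100}.\tag{15}$$

While the solution is safe, (15) gives $0\le h\le M$ and $\ell\le100M$. Then $\hat\theta$ is bounded by (14), and so is $y\triangleq\lambda_1x_1+x_2=h-S^\top\hat\theta$. As $S^\top\theta=0$, we have $\dot x_1=-\lambda_1x_1+y$. Hence $x$ stays bounded up to time $T$.

At time $T$ the clock is at an integer, so $S=0$ and $h_\vartheta(x(T))=h(T)$ for every $\vartheta$. Because $2e\sqrt8<16$, (15) gives
$$h(T)\le M-\frac{\delta R}{2e\lambda}\le M-M_*<0.\qquad∎$$

Given a singular bank and any $M$, choose $G$ so large that $M_*>M$. A safe solution under a gain rule would stay bounded and hence reach time $T$, where it is unsafe. This completes the proof of Theorem 2.

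The two proofs describe the same mechanism. Each unit of distance traveled by the estimate can cost $L$ units of barrier, and a regressor oscillating along $b$ drags the estimate back and forth. A nonsingular bank can vary its weights in step with the oscillation and turn that motion into progress in any direction. A singular bank cannot do so in the direction $a$, which is where the example places the parameter error.

*Remark 3.* For $p\ge2$, a common gain satisfies (12) for any orthonormal $a,b$. Take $M$ to be the tightening constant of [3, Theorem 2] and $G$ large. The design (13) then meets that theorem's barrier condition and its admissibility bound on the gain. Yet by time $T$, its adaptation law either loses safety or has no solution obeying (C1).

*Remark 4.* The bounded ratio in (4) is essential. Suppose coordinate $j$ may use the gain $\beta p[z_j\phi_j]_+$, which can vanish while the others do not. Then $\hat\theta_j$ only moves toward $\bar\theta_j$, so $\int|\dot{\hat\theta}|\le\sum_j\int|\dot{\bar\theta}_j|\le pR$. Also $z^\top\dot{\hat\theta}\ge\beta[q]_+^2$, and the proof of Theorem 3 works for any $M>pLR$. By Theorem 4, per-parameter gains can keep a fixed margin only if their permitted ratio grows at least linearly with $G$.

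### 4.4 Counting the Gains

**Corollary 1.** *Let $N(p)$ be the least size of a universal bank. Then $N(1)=1$, and for $p\ge2$,*
$$\max\{p+1,\ 2p-O(\log p)\}\le N(p)\le2p-1.$$
*Moreover $N(p)=2p-1$ whenever $p=2^r+1$ with $r\ge0$, and $N(4)=6$.*

*Proof.* By Theorem 2 we are counting nonsingular banks. For the upper bound we use the construction of [13]. Take $2p-1$ vectors $w_j$, any $p$ of which are independent, such as $w_j=(1,j,\dots,j^{p-1})$. A nonzero vector is orthogonal to at most $p-1$ of them. So for nonzero $a,b$, some product $(w_j^\top a)(w_j^\top b)$ is nonzero. Normalizing the matrices $w_jw_j^\top$ gives a nonsingular bank.

For any nonsingular bank, the map $\pm a\mapsto(a^\top\Gamma_ja)_{j}$ on unit vectors is a continuous injection of $\mathbb{RP}^{p-1}$ into the hyperplane where the coordinates sum to one. For $p\ge2$, invariance of domain forbids a continuous injection of this closed manifold into $\mathbb R^{p-1}$. Hence $k-1\ge p$, and in particular $N(2)=3$. The remaining claims follow from Theorem 1, after normalizing the six projections. ∎

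*Remark 5.* When $\Gamma_j=w_jw_j^\top$, the law (4) is the per-parameter gradient law for the redundant parameterization $\theta=\sum_j\vartheta_jw_j$. Per-parameter gains therefore become universal once the model is suitably rewritten with $2p-1$ parameters. Fewer will not do: split $2p-2$ vectors into two groups of $p-1$, and take $a$ orthogonal to one group and $b$ to the other.

### 4.5 Size of the Margin

Fix a bank and $\lambda>0$. Let $M(G)$ be the infimum of the margins for which every design with $\alpha(s)=\lambda s$ and $|\Delta\nabla_xh_\vartheta|\le G$ has a safe gain rule. Only two growth rates occur.

**Corollary 2.** *For $G\ge2\zeta\lambda L$,*
$$\frac{LR}2\le M(G)\le\frac{\sqrt p\,LR}{\sigma_\zeta}\quad\text{if }\sigma>0,$$
$$\frac R{16}\sqrt{\frac{LG}{\zeta\lambda}}\le M(G)\le R\sqrt{\frac{LG}\lambda}\quad\text{if }\sigma=0.$$

*Proof.* Two of the bounds are Theorems 3 and 4. For the last upper bound, take $v_j=1$ and $\gamma=\lambda[M-h]_+/(LG)$, and let
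$$V=[M-h]_+^2+\frac{LG}\lambda|\tilde\theta|^2.$$
Since $L|\dot{\hat\theta}|\le\lambda[M-h]_+$, inequality (3) gives $\dot V\le0$. Hence $M-h\le R\sqrt{LG/\lambda}$.

For the first lower bound, fix a unit vector $a$ and take
$$\dot x=u-\lambda La^\top\theta,\qquad h_\vartheta=x-La^\top\vartheta,\qquad\kappa=\lambda La^\top\vartheta-\lambda(h_\vartheta-M),$$
with $x_0=M$ and $\theta=Ra$. Under (4), $a^\top\hat\theta\ge0$. A safe solution therefore has $x\ge0$ and
$$\dot x=\lambda(x-2h+M-LR)\le\lambda(x+M-LR).$$
If $M<LR/2$, this drives $x$ below zero in finite time, a contradiction. ∎

A bank of minimal size may have small $\sigma$. Proposition 1 in the Appendix shows that $O(p)$ gains can achieve $\sigma\ge1/6$. With $\zeta=2$, any margin above $32\sqrt p\,LR$ then suffices.

### 4.6 Other Families of Gain Matrices

Definition 3 applies equally to other constraints on the gain matrix.

**Corollary 3.** *Let $\mathcal G$ be a nonempty compact convex set of symmetric positive definite matrices. The law $\dot{\hat\theta}=\gamma(t)K(t)\phi$, with $\gamma\ge0$ and $K(t)\in\mathcal G$, is universal if and only if no nonzero $a,b$ satisfy $a^\top Kb=0$ for all $K\in\mathcal G$.*

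*Proof.* Choose a basis $\Gamma_1,\dots,\Gamma_k\in\mathcal G$ of the span of $\mathcal G$, and change parameters to normalize it. The stated condition says that this bank is nonsingular. If it is, Theorem 3 applies, since by convexity every gain matrix in (4) is a nonnegative multiple of an element of $\mathcal G$. If it is not, (12) holds with $\zeta$ replaced by an upper bound on the condition numbers in $\mathcal G$, and Theorem 4 applies. ∎

A *nonsymmetric bank* is a list of constant matrices with sum $I$ and $\Gamma_j+\Gamma_j^\top\succeq0$, with no symmetry required.

**Corollary 4.** *A nonsymmetric bank is universal if and only if it is nonsingular. This requires $k\ge p$, and $k=p$ is attainable exactly when $p\in\{1,2,4,8\}$.*

*Proof.* Let $B=\sum_j\|\Gamma_j\|$. Theorem 3 used symmetry only to bound $|\dot{\hat\theta}|$, which is now at most $\zeta B\gamma|\phi|$. It thus holds with $\sigma_\zeta/B$ in place of $\sigma_\zeta$. For a singular bank, $b^\top\Gamma b\ge\gamma$ and $|\Gamma a|\le\zeta B\gamma$, so (12) holds with $\zeta B$ in place of $\zeta$. This proves the equivalence.

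Nonsingularity means that the vectors $\Gamma_jb$ span $\mathbb R^p$ for each $b\ne0$, so $k\ge p$. If $k=p$, then $(w,b)\mapsto\sum_jw_j\Gamma_jb$ is a bilinear product on $\mathbb R^p$ without zero divisors. By the theorem of Bott, Milnor and Kervaire [16, 17], such a product exists only for $p=1,2,4,8$.

In these dimensions, let $J_1,\dots,J_{p-1}$ be the skew-symmetric matrices of left multiplication by the imaginary units of the reals, complex numbers, quaternions or octonions. Set $\Gamma_j=I/p+J_j$ for $j<p$ and $\Gamma_p=I/p-\sum_{j<p}J_j$. These matrices have the same span as $I,J_1,\dots,J_{p-1}$. For unit $b$, the vectors $b,J_1b,\dots,J_{p-1}b$ are an orthonormal basis, so the bank is nonsingular. ∎

## 5 Extension: Constraints with High Relative Degree

So far safety has referred to the barrier of the estimated model. The same criterion governs a physical constraint $\psi(x)\ge0$ enforced through a sliding variable, as in [3, Section 5].

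Let the plant and $\psi$ be smooth, take $\lambda_1>0$, and define
$$\psi_\vartheta^0=\psi,\qquad\psi_\vartheta^{i+1}=(\nabla_x\psi_\vartheta^i)^\top(f-\Delta^\top\vartheta)+\lambda_1\psi_\vartheta^i.$$

**Definition 5 (High-Order Design).** A design has *order* $r\ge2$ for $\psi$ if $h_\vartheta=\psi_\vartheta^{r-1}$ and, for all $i\le r-2$ and $|\vartheta|\le R$, both $g^\top\nabla_x\psi_\vartheta^i\equiv0$ and $\psi_\vartheta^i(x_0)\ge0$.

**Theorem 5.** *If the bank is nonsingular and*
$$M\ge\left(\sqrt p/\sigma_\zeta+\sqrt p+1\right)LR+2\eta,$$
*then the rule of Theorem 3 keeps $\psi(x(t))\ge0$ for every design of every order with margin $M$. If the bank is singular, then for every $M$ there are a design of order two with margin $M$, a parameter $|\theta|\le R$ and a time $T$ such that $\psi(x(T))<0$ for all gains in (4) that are bounded on $[0,T]$.*

*Proof.* In the nonsingular case, Lemma 1 and (9) give $|\tilde\theta|\le(1+\sqrt p)R$. By (7), the barrier of the true model satisfies $h_\theta(x)\ge h-L|\tilde\theta|\ge0$. Along the true dynamics,
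$$\frac d{dt}\psi_\theta^i=-\lambda_1\psi_\theta^i+\psi_\theta^{i+1}\qquad(i\le r-2).$$
Downward induction on $i$ gives $\psi\ge0$.

In the singular case, use (13) with $M_*>M$. It has order two for $\psi=x_1$. Let $t_*=1/(10\nu)$. Both $c$ and $d$ vanish for $t\in[T-t_*,T]$, so (15) gives
$$y=h\le M-M_*-\ell(T)/100$$
on that interval. On all of $[0,T]$, (14) and (15) give $y\le M+\ell(T)$. Solving $\dot x_1=-\lambda_1x_1+y$ and writing $\epsilon=e^{-\lambda_1t_*}$, we find
$$\lambda_1x_1(T)\le\epsilon\big(M+\ell(T)\big)+(1-\epsilon)\left(M-M_*-\frac{\ell(T)}{100}\right).$$
Choose $\lambda_1$ so large that $\epsilon\le1/101$ and $(1-\epsilon)M_*>M$. This choice does not depend on the gains, and it makes the right side negative. ∎

## 6 Concluding Remarks

For constant gain matrices with weights of bounded ratio, online gain adjustment yields a regressor-independent safety margin exactly when the matrices form a nonsingular family. In the symmetric case this takes asymptotically two gains per parameter. Any ratio $\zeta>1$ is then enough, while no finite ratio makes a singular bank universal.

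These are worst-case statements about noise-free plants with constant parameters, and a particular plant may need fewer gains. Projection, composite terms and gain matrices that depend on the estimate, such as those arising from Bregman divergences, are not covered. The best dependence of the margin on $p$ and $k$ is also not determined here.

## 7 Appendix

*Proof of Lemma 1.* Since $\mu>\beta|\phi|$, the norm $|\omega|$ decreases whenever it is at least $1/\beta$. By (1) and (5),
$$\frac d{dt}(\chi-h)=\phi^\top\theta-\mu(\chi-h).$$
Thus $\chi-h=\omega^\top\theta$ and $\varepsilon=\omega^\top\xi$.

Next, $P=(I+\beta\int_0^t\mu^2\omega\omega^\top)^{-1}$, so $0\prec P\preceq I$. The functions $\xi$ and $-P\theta$ solve the same linear initial value problem. Hence $\xi=-P\theta$ and $\bar\theta=(I-P)\theta$, and both have norm at most $R$. Moreover,
$$\beta\mu^2\varepsilon^2=-\theta^\top\dot P\theta,\qquad\beta\mu^2|P\omega|^2=-\operatorname{tr}\dot P.$$
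These integrate to at most $R^2$ and $p$. Their product is $|\dot{\bar\theta}|^2$, so the Cauchy–Schwarz inequality gives $\int|\dot{\bar\theta}|\le\sqrt pR$.

Finally, $|\dot\omega|\le2\mu/\beta$, so $|\dot\varepsilon|\le(2R\mu+|\dot{\bar\theta}|)/\beta$. Since $\varepsilon$ is bounded and $\mu\ge\beta$, both $\varepsilon^2|\dot\varepsilon|$ and $\varepsilon^2$ are integrable. On a solution defined for all time, $\varepsilon^3$ therefore converges, and its limit is zero. ∎

The next fact is a form of the known stability of Gaussian phase retrieval [18]. A proof is included to account for the normalization.

**Proposition 1.** *There is an absolute constant $C$ such that, for every $p$, some bank of at most $Cp$ rank-one matrices has $\sigma\ge1/6$.*

*Proof.* Let $w_1,\dots,w_k$ be independent standard Gaussian vectors, and set
$$X(a,b)=\frac1k\sum_j|w_j^\top a||w_j^\top b|.$$
For unit $a,b$, the summands are uniformly subexponential with mean in $[2/\pi,1]$. By Bernstein's inequality, $X(a,b)\in[\frac12,2]$ except with probability $2e^{-c_0k}$, where $c_0>0$ is absolute. The sphere has a $\frac1{40}$-net with at most $81^p$ points. For $k=Cp$ with $C$ a large integer, some realization satisfies these bounds on all pairs from the net.

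Since $X$ is a seminorm in each argument, its extreme values over unit vectors satisfy
$$X_{\max}\le2+X_{\max}/20,\qquad X_{\min}\ge\tfrac12-X_{\max}/20.$$
Thus $X_{\max}\le40/19$ and $X_{\min}\ge15/38$. The matrix $\Sigma=\frac1k\sum_jw_jw_j^\top$ has $a^\top\Sigma a=X(a,a)$, so $0\prec\Sigma\preceq X_{\max}I$. Normalizing the matrices $w_jw_j^\top/k$ gives $\sigma\ge X_{\min}/X_{\max}\ge3/16$. ∎
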